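# On the piecewise-concave approximation of separable functions with few pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard piecewise-concave approximation of a separable function treats each variable on its own, so that the numbers of pieces multiply. We ask whether this product is necessary, and prove three results on sums of $n$ univariate Lipschitz-continuous functions: (a) if each summand needs $m\ge2$ pieces for an exact representation, the sum may need at most $2^{n-1}nm$ in place of $m^n$, and always needs at least $2^{n-1}m$; (b) if each summand needs $\epsilon^{-\alpha+o(1)}$ pieces for precision $\epsilon$, the sum needs at least $\epsilon^{-n(2\alpha-1)+o(1)}$; and (c) for every $0\le\alpha\le1/2$ there is a function for which the sum of $n$ copies needs $\epsilon^{-\alpha+o(1)}$ pieces, whatever the value of $n$. The exponent is thus forced to grow with the dimension exactly when $\alpha>1/2$, and all of its possible growth rates are determined.

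---

A function $p:\mathbb R^n\to\mathbb R$ is piecewise-concave in the sense of Zangwill [1] if

$$p(x)=\max_{i=1,\dots,n_p}p_i(x)$$

for some concave functions $p_i$, called its pieces. For a Lipschitz-continuous function $F$ on a compact box $\mathcal X$ and for $\epsilon\ge0$, let $N(F,\epsilon)$ be the least $n_p$ for which some such $p$ satisfies $\max_{x\in\mathcal X}|F(x)-p(x)|\le\epsilon$. We write $f_1\oplus\dots\oplus f_n$ for the separable function $\sum_jf_j(x_j)$ on the product of the domains of the $f_j$, and $f^{\oplus n}$ when every $f_j$ equals $f$.

Bunin [2] approximated a univariate Lipschitz-continuous function with $O(1/\epsilon)$ pieces, and handled separable functions by adding the univariate approximations. His argument gives

$$N(f_1\oplus\dots\oplus f_n,\epsilon)\le\prod_{j=1}^nN(f_j,\epsilon/n).\tag{1}$$

The count matters in global optimization, where every piece becomes a reverse convex constraint [3], and later bounds have the same product form. Göß, Burlacu and Martin [4] bound the number of paraboloids needed for a multivariate Lipschitz-continuous function by the size of a full grid. Vavasis [5], for quadratics, and Pirani [6], for $\mathcal C^2$ functions, obtain counts of order $\epsilon^{-d/2}$, where $d$ is the number of directions that must be linearized. For a separable function, this $d$ is the number of nonconcave summands. A saving for Cartesian products was recently found for a different measure, the extension complexity of polytopes [7], but we know of no work that examines whether (1) has the right order.

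Here we show that (1) can be very far from the truth, because a single nonseparable piece can serve many combinations of univariate pieces. The results are:

1. for exact representations, the least possible number of pieces of a sum, to within a factor of $n$ (Theorem 1);
2. for approximations, a lower bound that always multiplies across the variables (Theorem 2);
3. functions with $N(f^{\oplus n},\epsilon)=\epsilon^{-\alpha-(n-1)\beta+o(1)}$ for all $n$, whenever $\max\{0,2\alpha-1\}\le\beta\le\alpha$ (Theorem 3), together with the fact that no other pairs $(\alpha,\beta)$ occur (Corollary 1).

All of the proofs work with the sets on which the pieces are active. Every random vector below takes finitely many values, and its coordinates need not be independent. The *gap* of a random vector $Y$ in $\mathcal X$ is

$$G_F(Y)=\mathbb EF(Y)-F(\mathbb EY).$$

A set $S\subseteq\mathcal X$ is *$\delta$-concave* for $F$ if $G_F(Y)\le\delta$ for every $Y$ with values in $S$. Let $C(F,\delta)$ be the least number of $\delta$-concave sets that cover $\mathcal X$.

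**Lemma 1 (Pieces as covering sets)** *For every $\epsilon\ge0$, $N(F,\epsilon)=C(F,2\epsilon)$.*

*Proof* If $|F-\max_ip_i|\le\epsilon$, the sets $S_i=\{x\in\mathcal X:p_i(x)\ge F(x)-\epsilon\}$ cover $\mathcal X$. For $Y$ with values in $S_i$, Jensen's inequality gives

$$\mathbb EF(Y)\le\mathbb Ep_i(Y)+\epsilon\le p_i(\mathbb EY)+\epsilon\le F(\mathbb EY)+2\epsilon .$$

Conversely, let $S$ be nonempty and $2\epsilon$-concave, let $\kappa$ be a Lipschitz constant of $F$, and put

$$p_S(x)=\sup_Y\big\{\mathbb EF(Y)-\kappa\|x-\mathbb EY\|_2\big\}-\epsilon,$$

where $Y$ ranges over the random vectors with values in $S$. This function is finite on $\mathbb R^n$. It is concave because a mixture of two such random vectors is again one. We have $p_S\le F+\epsilon$ on $\mathcal X$, since $\mathbb EF(Y)\le F(\mathbb EY)+2\epsilon$. Taking $Y$ constant shows that $p_S\ge F-\epsilon$ on $S$. The maximum of the $p_S$ over a cover is therefore within $\epsilon$ of $F$. ∎

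Some immediate facts will be used without comment. The gap is unchanged when an affine function is added to $F$, and its absolute value is at most the oscillation $\max F-\min F$. The gap of a separable function is $\sum_jG_{f_j}(Y_j)$, so the product of a $\delta$-concave and a $\delta'$-concave set is $(\delta+\delta')$-concave. Subsets and closures of $\delta$-concave sets are $\delta$-concave.

Finally, let $d_F(x,y)$ be the largest gap of a random vector with values in $\{x,y\}$, that is, the greatest height of the chord above the graph. If $d_F(x,y)>\delta$, no $\delta$-concave set contains both points. This is the familiar obstruction behind hidden sets in polygons [8] and the midpoint lemma of mixed-integer convex programming [9].

**Theorem 1 (Exact representation of a separable function)** *Let $n\ge1$ and $m\ge2$ be integers.*

*(a) If $f_1,\dots,f_n$ are nonconcave Lipschitz-continuous functions on compact intervals and $N(f_1,0)\ge m$, then*

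$$N(f_1\oplus\dots\oplus f_n,0)\ge2^{n-1}m.$$

*(b) There is a Lipschitz-continuous function $f$ on a compact interval with $N(f,0)=m$ and*

$$N(f^{\oplus n},0)\le2^{n-1}\big(n(m-2)+2\big).\tag{2}$$

*Proof* For (a), we first find points $u_1,\dots,u_m$ with

$$\Delta=\min_{a\ne a'}d_{f_1}(u_a,u_{a'})>0.\tag{3}$$

This step adapts an argument given for polygons by Browne, Kasthurirangan, Mitchell and Polishchuk [8]; see also [10, Theorem 3.4].

Let $D$ be the dense set of interior points at which $f_1$ is differentiable. For $u,v\in D$, write $u\prec v$ if $u<v$ and $d_{f_1}(u,v)=0$. If $u\prec v\prec v'$, the chord over $[u,v]$ has slope at least $f_1'(v)$, and the chord over $[v,v']$ has slope at most $f_1'(v)$. The two chords thus form a concave function that lies below $f_1$, so $u\prec v'$. Hence $\prec$ is a partial order. For the same reason, the polygonal interpolant of $f_1$ on any finite chain is concave and lies below $f_1$. Every chain is therefore $0$-concave.

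Dilworth's theorem [11] states that a partially ordered set, finite or not, without $m$ pairwise incomparable elements is a union of $m-1$ chains. The closures of such chains would give $N(f_1,0)\le m-1$. So there are $m$ pairwise incomparable points, and these satisfy (3).

A continuous function that is midpoint-concave on all sufficiently short intervals is concave. For $j\ge2$, we may therefore choose $v_j^0<v_j^1$ with

$$f_j\Big(\frac{v_j^0+v_j^1}2\Big)<\frac{f_j(v_j^0)+f_j(v_j^1)}2,$$

and so close together that the oscillations of the $f_j$ on $[v_j^0,v_j^1]$ sum to less than $\Delta$. Consider two distinct points of $\{u_1,\dots,u_m\}\times\prod_{j\ge2}\{v_j^0,v_j^1\}$. If their first coordinates differ, their chord rises above the graph by (3). If their first coordinates agree, it does so at its midpoint. All $2^{n-1}m$ points thus need different pieces, which proves (a).

For (b), put $\eta=1/(16n)$, and choose $\Lambda\ge48$ so large that $\Lambda\ge32nB$, where $B=2m\ln\Lambda$. Define the concave function

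$$\tau(t)=\eta+\min\Big\{B(t-1),\ \frac{1-t}{16}\Big\},$$

and, for $x\in[1,\Lambda^m]$, let

$$f(x)=\ln x+\varphi(x),\qquad\varphi(x)=\max\big\{0,\ \tau(x/\Lambda),\dots,\tau(x/\Lambda^{m-1})\big\}.$$

Then $0\le\varphi\le\eta$. For $a=1,\dots,m-1$, the interval $I_a=\{x:\tau(x/\Lambda^a)\ge0\}$ lies in $[\Lambda^a/2,2\Lambda^a]$, so these intervals are disjoint. Together with $I_0=\{x:\varphi(x)=0\}$, they cover the domain. We establish three properties.

**1.** *$N(f,0)=m$.* By definition, $f$ is a maximum of $m$ concave functions. For $0\le a'<a\le m-1$, the chord over $[\Lambda^{a'},\Lambda^a]$ has slope at most

$$\frac{(m-1)\ln\Lambda+\eta}{\Lambda^a/2}\le\frac B{\Lambda^a},$$

while the left derivative of $f$ at $\Lambda^a$ is $(1+B)/\Lambda^a$. The chord is therefore above the graph just to the left of $\Lambda^a$. The points $1,\Lambda,\dots,\Lambda^{m-1}$ thus need different pieces.

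**2.** *$I_0$ is $0$-concave for $f$.* Indeed, $f\ge\ln$ everywhere, with equality on $I_0$.

**3.** *For $1\le k\le n$ and every integer $s$, the set*

$$S_{k,s}=\bigcup_{\substack{1\le a_1,\dots,a_k\le m-1\\a_1+\dots+a_k=s}}I_{a_1}\times\dots\times I_{a_k}$$

*is $0$-concave for $f^{\oplus k}$.*

Suppose that $Y$ takes values in $S_{k,s}$ and has a positive gap $G$. Put $\bar y=\mathbb EY$, and define the random indices $A_j\ge1$ by $Y_j\in I_{A_j}$. With $\omega(t)=t-1-\ln t\ge0$, we have

$$0<G=\sum_jG_\varphi(Y_j)-\mathbb E\sum_j\omega(Y_j/\bar y_j).\tag{4}$$

The first sum is at most $k\eta\le1/16$. Hence some value $y^*$ of $Y$ satisfies $\sum_j\omega(y_j^*/\bar y_j)<1/16$. Since $\omega>1/16$ on $(0,1/2]$, it follows that $\bar y_j<2y_j^*$ for every $j$. Letting $a_1,\dots,a_k$ be the indices of $y^*$, we obtain

$$\bar y_j\le4\Lambda^{a_j},\qquad\sum_ja_j=s.$$

Put $t_j=Y_j/\Lambda^{a_j}$. The concavity of $\tau$ gives $\varphi(\bar y_j)\ge\tau(\mathbb Et_j)\ge\mathbb E\tau(t_j)$. By (4),

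$$G\le\mathbb E\sum_j\rho_j,\qquad\rho_j=\varphi(Y_j)-\tau(t_j)-\omega(Y_j/\bar y_j).$$

There are three cases for $\rho_j$.

- If $A_j=a_j$, then $\varphi(Y_j)=\tau(t_j)$ and $\rho_j\le0$.
- If $A_j<a_j$, then $0<t_j<1$, so $\tau(t_j)\ge\eta-B$ and $\rho_j\le B$.
- If $A_j>a_j$, then $t_j\ge\Lambda/2$ and $Y_j/\bar y_j\ge t_j/4\ge6$. As $\omega(t)\ge t/2$ for $t\ge6$, we get $\rho_j\le t_j/16-t_j/8\le-\Lambda/32\le-nB$.

Since $\sum_jA_j=\sum_ja_j$, the second case can occur in one coordinate only if the third occurs in another. So $\sum_j\rho_j\le0$ for every value of $Y$, which contradicts $G>0$.

To cover the domain of $f^{\oplus n}$, choose $k$ of the coordinates, require them to lie in some $S_{k,s}$, and require the others to lie in $I_0$. Each resulting set is $0$-concave by Properties 2 and 3. There are $k(m-2)+1$ possible values of $s$, so the number of sets is

$$\sum_{k=0}^n\binom nk\big(k(m-2)+1\big)=2^{n-1}n(m-2)+2^n.\qquad∎$$

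In two variables, (2) replaces $m^2$ pieces by $4m-4$. The saving requires nonseparable pieces, even though the function itself is separable. A separable concave underestimator of $f^{\oplus n}$ touches it on a product of $0$-concave sets, and such a product contains at most one point of $\{1,\Lambda,\dots,\Lambda^{m-1}\}^n$. With separable pieces, all $m^n$ are needed.

The function in Theorem 1(b) uses a different range of slopes for each $I_a$. Once the precision and the Lipschitz constant are fixed, only a limited supply of slopes is available. The next theorem shows that a function needing many more than $\epsilon^{-1/2}$ pieces must reuse them, and that this part of the count always multiplies.

**Theorem 2 (A multiplicative lower bound)** *Let $f_j:[0,1]\to\mathbb R$ have Lipschitz constant $\kappa_j>0$ for $j=1,\dots,n$. Then, for every $\epsilon>0$,*

$$N(f_1\oplus\dots\oplus f_n,\epsilon)\ge\prod_{j=1}^n\Big(1+\frac{2\epsilon}{\kappa_j}\big(N(f_j,2\epsilon)-1\big)^2\Big).\tag{5}$$

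*Proof* Consider first a single summand $f$, with constant $\kappa$. For a closed interval $I$, let $d(I)=\max_{u,v\in I}d_f(u,v)$. This depends continuously on the endpoints of $I$ and is at most $\kappa|I|$. The interval $I$ is $d(I)$-concave, because the upper boundary of the convex hull of finitely many points of the graph consists of chords.

Working from left to right, split $[0,1]$ into intervals $I_1,\dots,I_{r+1}$ with $d(I_i)=4\epsilon$ for $i\le r$ and $d(I_{r+1})\le4\epsilon$. By Lemma 1, $r\ge N(f,2\epsilon)-1$. For each $i\le r$, choose $u_i<z_i<v_i$ in $I_i$ such that the chord over $[u_i,v_i]$ passes exactly $4\epsilon$ above $f(z_i)$. Let $s_i$ be the slope of this chord.

Write $f^\lambda(x)=f(x)-\lambda x$. For $x\in\{u_i,v_i\}$,

$$f^\lambda(x)-f^\lambda(z_i)=4\epsilon+(s_i-\lambda)(x-z_i)>2\epsilon\qquad\text{if }|\lambda-s_i|\le\frac{2\epsilon}{|I_i|}.\tag{6}$$

Every such $\lambda$ lies in $[-\kappa,\kappa]$, since $f^\lambda$ is otherwise monotone. By the Cauchy–Schwarz inequality, the $r$ intervals of slopes in (6) have total length

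$$\sum_{i=1}^r\frac{4\epsilon}{|I_i|}\ge4\epsilon r^2.$$

Some $\lambda$ therefore belongs to $k\ge2\epsilon r^2/\kappa$ of them. The corresponding $k$ points $z_i$ cut $[0,1]$ into $k+1$ closed blocks. In each block, choose a maximizer of $f^\lambda$ and call it the peak of the block. By (6), the value at a peak exceeds the value at any cut point bounding its block by more than $2\epsilon$. In particular, each peak lies in only one block.

Carry this out for every summand, obtaining $\lambda_j$ and $k_j$, and put $F=f_1^{\lambda_1}\oplus\dots\oplus f_n^{\lambda_n}$. This function has the same gaps as $f_1\oplus\dots\oplus f_n$. Let $y\ne y'$ be two points whose coordinates are all peaks, with $F(y)\le F(y')$, and let $Q$ be the product of the blocks of $y$.

Since $y'\notin Q$, the segment from $y$ to $y'$ contains a point $z\in Q$ with one coordinate at a cut point. Then $F(z)<F(y)-2\epsilon$, whereas the chord is nowhere below $F(y)$. Thus $d_F(y,y')>2\epsilon$. There are $\prod_j(k_j+1)$ such points, and Lemma 1 gives (5). ∎

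If every summand needs $\epsilon^{-\alpha}$ pieces, (5) has order at least $\epsilon^{-n(2\alpha-1)}$. This agrees with (1) at $\alpha=1$, so the construction of [2] has the optimal order for the hardest summands. For $\alpha\le1/2$ it forces no growth of the exponent at all. The following theorem, which is the main result, shows that this is not a weakness of the bound.

**Theorem 3 (Separable functions with prescribed exponents)** *Let $\max\{0,2\alpha-1\}\le\beta\le\alpha\le1$. There is a function $f:[0,1]\to\mathbb R$ with Lipschitz constant $1$ such that, for every $n\ge1$,*

$$\lim_{\epsilon\to0}\frac{\log N(f^{\oplus n},\epsilon)}{\log(1/\epsilon)}=\alpha+(n-1)\beta.\tag{7}$$

*Proof* The function is built from sawteeth on finer and finer scales, as in Takagi's classical construction [12]. Here each scale is confined to small windows of the preceding one, and the position of the windows decides whether pieces can be shared.

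Let $\mathcal H$ be the set of $1$-Lipschitz functions on $\mathbb R$ that vanish outside $(0,1)$. Each has oscillation at most $1/2$. When counting pieces, we regard them as functions on $[0,1]$. Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer.

Fix an integer $b\ge1$ and a number $0<w\le1/8$. For $i\in\mathbb Z$, define the affine functions $\ell_i$ and their minimum $q$ by

$$\ell_i(t)=\frac{bt-t^2+(t-i)^2}{8b},\qquad q(t)=\min_{i\in\mathbb Z}\ell_i(t).$$

The minimum is attained at any integer nearest to $t$. Hence $q(0)=q(b)=0$, and $q$ has Lipschitz constant $1/8$ on $[0,b]$. For $h\in\mathcal H$, put

$$r(t)=\frac{w^2}{8b}\sum_{i\in\mathbb Z}h\Big(\frac{t-i}w-1\Big),\qquad g(t)=\langle t\rangle+q(t)+r(t).$$

The function $r$ has period $1$ and Lipschitz constant $w/(8b)$. Using the variable $t=bx\in[0,b]$, define two operators:

$$(Th)(x)=\frac{g(t)}{2b},\qquad(Uh)(x)=\frac1b\Big[\min\big\{\langle t\rangle,\tfrac13\big\}+\frac w3\sum_{i\in\mathbb Z}h\big(3(t-i)-1\big)\Big].$$

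After extension by zero, $Th$ and $Uh$ belong to $\mathcal H$. Each operator has $b$ *windows* $J_0,\dots,J_{b-1}$, written in the variable $t$, and a *ratio* $\theta$:

$$T:\quad J_i=[i+w,\ i+2w],\quad\theta=\frac{w^2}{16b^2};\qquad\qquad U:\quad J_i=\big[i+\tfrac13,\ i+\tfrac23\big],\quad\theta=\frac w{3b}.$$

A product of windows will be called a window box. The operators have the following three properties.

**1.** *Let $R$ be $T$ or $U$. On each window, identified affinely with $[0,1]$, the function $Rh$ is $\theta h$ plus an affine function. The rest of the domain is covered by $3b$ intervals on which $Rh$ is affine. Moreover, $\|Rh-Rh'\|_\infty=\theta\|h-h'\|_\infty$.*

This is read off from the definitions. It implies that exactly $C(h^{\oplus k},\delta)$ sets that are $\theta\delta$-concave for $(Rh)^{\oplus k}$ are needed to cover one $k$-dimensional window box. In particular, $b^k\,C(h^{\oplus k},\delta)$ such sets cover all of the window boxes.

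**2.** *If $k\ge1$ and $8kw\le1$, all $b^k$ window boxes of $T$ can be covered by $kb\,C(h^{\oplus k},\delta)$ sets that are $\theta\delta$-concave for $(Th)^{\oplus k}$.*

Let $S\subseteq[0,1]^k$ be $\delta$-concave for $H=h^{\oplus k}$, and let $s$ be an integer. Place a copy of $S$ in every window box whose indices sum to $s$. There are at most $kb$ possible sums, so it suffices to show that the union of these copies is $\theta\delta$-concave.

In the variable $t$, a random vector in the union has the form

$$Y_j=K_j+\xi_j,\qquad\xi_j=w(1+Z_j),$$

where $K\in\{0,\dots,b-1\}^k$, $\sum_jK_j=s$ and $Z\in S$. We must prove that

$$\sum_jG_g(Y_j)\le2b\,\theta\delta=\frac{w^2}{8b}\,\delta.\tag{8}$$

We treat the three terms of $g$ in turn, noting that $\xi_j>0$ and $\sum_j\xi_j\le2kw\le1/4$.

The function $\langle\cdot\rangle$ is subadditive, so

$$\sum_j\langle\mathbb EY_j\rangle\ge\Big\langle s+\sum_j\mathbb E\xi_j\Big\rangle=\sum_j\mathbb E\xi_j=\sum_j\mathbb E\langle Y_j\rangle.$$

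Although individual sawtooth gaps may be positive, their sum therefore satisfies

$$\sum_jG_{\langle\cdot\rangle}(Y_j)\le0.\tag{9}$$

Next, let $i_j$ be an integer nearest to $\mathbb EY_j$, and put $D_j=K_j-i_j$. Then $q(\mathbb EY_j)=\mathbb E\ell_{i_j}(Y_j)$ and $q(Y_j)=\ell_{K_j}(Y_j)$. Since $D_j$ is an integer and $\xi_j\le1/4$,

$$G_q(Y_j)=-\frac1{8b}\,\mathbb E\big[D_j^2+2D_j\xi_j\big]\le-\frac1{16b}\,\mathbb E|D_j|.\tag{10}$$

Finally, the $\delta$-concavity of $S$ and the periodicity of $r$ give

$$\sum_j\mathbb Er(Y_j)=\frac{w^2}{8b}\,\mathbb EH(Z)\le\frac{w^2}{8b}\big(H(\mathbb EZ)+\delta\big)=\sum_jr(i_j+\mathbb E\xi_j)+\frac{w^2}{8b}\,\delta.$$

The points $i_j+\mathbb E\xi_j$ and $\mathbb EY_j$ differ by $\mathbb ED_j$. The Lipschitz bound on $r$ thus yields

$$\sum_jG_r(Y_j)\le\frac{w^2}{8b}\,\delta+\frac w{8b}\sum_j\mathbb E|D_j|.\tag{11}$$

As $w/8\le1/16$, adding (9), (10) for every $j$, and (11) proves (8).

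**3.** *If $8nw\le1$ and $\delta\le1$, then*

$$C\big((Th)^{\oplus n},\theta\delta\big)\ge b\,C(h^{\oplus n},\delta),\qquad C\big((Uh)^{\oplus n},\theta\delta\big)\ge b^n\,C(h^{\oplus n},\delta).$$

By Property 1, it is enough to find $b$, respectively $b^n$, window boxes such that no $\theta$-concave set meets two of them.

For $T$, take the boxes $J_i\times J_0^{n-1}$. Given points in the boxes numbered $i<i'$, let $Y$ be the random vector on these two points with $\mathbb EY_1=i'$. In the first coordinate, the gap of $\langle\cdot\rangle$ is at least $w$. The gap of $q$ in that coordinate is at least $-w/2$, because $q$ and its chord are $1/8$-Lipschitz and agree at a point within $2w$ of $i'$. In the other coordinates $\langle\cdot\rangle+q$ contributes nothing, being affine on $J_0$. Since $r$ has oscillation at most $w^2/(16b)$,

$$\sum_jG_g(Y_j)\ge\frac w2-\frac{nw^2}{16b}>\frac{w^2}{8b}=2b\,\theta.$$

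For $U$, take all of the window boxes. Given points in two different boxes, choose $Y$ on these points so that some coordinate of $\mathbb EY$ is an integer. The function $\min\{\langle\cdot\rangle,1/3\}$ has gap $1/3$ in that coordinate. Its gaps in the other coordinates are nonnegative, as it attains its maximum on the windows. The gap of $(Uh)^{\oplus n}$ is therefore at least

$$\frac1b\Big(\frac13-\frac{nw}6\Big)>\frac w{3b}=\theta.$$

This proves Property 3.

We now alternate the two operators. Put $\sigma=1-2\alpha+\beta$, which is nonnegative by hypothesis. For $l\ge1$, define $R_l$ and its parameters by

$$\begin{array}{llll}
l\text{ odd:}&R_l=T,&b_l=\lceil2^{(\alpha-\beta)l}\rceil,&w_l=1/(8l),\\[1mm]
l\text{ even:}&R_l=U,&b_l=\lceil2^{\beta l}\rceil,&w_l=2^{-\sigma l}/(8l),
\end{array}$$

and let $\theta_l$ be its ratio. Since $\theta_l\le1/24$, and $\mathcal H$ is bounded and complete in the uniform norm, the limits

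$$h_l=\lim_{L\to\infty}R_{l+1}R_{l+2}\cdots R_L\,0$$

exist in $\mathcal H$ and satisfy $h_{l-1}=R_lh_l$. We take $f=h_0$, which does not depend on $n$.

Fix $n$, on which the implied constants below may depend, and note that $8nw_l\le1$ for all $l\ge n$. Put $\gamma_l=b_l$ for odd $l$ and $\gamma_l=b_l^n$ for even $l$, and let $\delta_L=\theta_1\cdots\theta_L$. Up to an error $O(\log2l)$, the number $\log_2(1/\theta_l)$ equals $2(\alpha-\beta)l$ for odd $l$ and $(1-2\alpha+2\beta)l$ for even $l$. The odd and the even integers up to $L$ each sum to $L^2/4+O(L)$. Hence

$$\log_2\frac1{\delta_L}=\frac{L^2}4+O(L\log L),\qquad\log_2\prod_{l=1}^L\gamma_l=\big(\alpha+(n-1)\beta\big)\frac{L^2}4+O(L).\tag{12}$$

For the lower bound, let $L\ge n$ and start from $C(h_L^{\oplus n},1)\ge1$. Apply Property 3 for $l=L,\dots,n$, and restrict to a single window box for each $l<n$. This gives

$$C(f^{\oplus n},\delta_L)\ge\prod_{l=n}^L\gamma_l.\tag{13}$$

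For the upper bound, put

$$c_{l,k}=C\big(h_l^{\oplus k},\ n\theta_{l+1}\cdots\theta_L\big),\qquad0\le l\le L,\quad1\le k\le n,$$

and $c_{l,0}=1$. The bound on the oscillation gives $c_{L,k}=1$. Let $\Gamma_l=n\gamma_l$ for $l\ge n$ and $\Gamma_l=b_l^n$ for $l<n$.

Classify the points of $[0,1]^k$ by the set of coordinates that lie in windows of $R_l$. If there are $i$ such coordinates, Properties 1 and 2 cover them jointly with at most $\Gamma_lc_{l,i}$ sets that are $(n\theta_l\cdots\theta_L)$-concave. Each remaining coordinate lies in one of $3b_l$ intervals that are $0$-concave. Therefore

$$c_{l-1,k}\le\Gamma_l\sum_{i=0}^k\binom ki(3b_l)^{k-i}\,c_{l,i}.$$

Downward induction on $l$ and the binomial theorem give

$$c_{l,k}\le\Gamma_{l+1}\cdots\Gamma_L\,(1+3b_{l+1}+\dots+3b_L)^k.$$

Since $b_l\le2^l$, the case $l=0$, $k=n$ reads

$$C(f^{\oplus n},n\delta_L)\le2^{O(L)}\prod_{l=1}^L\gamma_l.\tag{14}$$

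The count $C(f^{\oplus n},\delta)$ is nonincreasing in $\delta$, and $\log\delta_{L+1}/\log\delta_L\to1$ by (12). Combining (12), (13) and (14) with Lemma 1 gives (7). ∎

The case $\alpha=1/2$, $\beta=0$ may be compared with the function $x^2$. In one variable, both need $\epsilon^{-1/2+o(1)}$ pieces. For $\sum_jx_j^2$, points more than $\sqrt{8\epsilon}$ apart need different pieces, so at least a constant times $\epsilon^{-n/2}$ are required. The sum of $n$ copies of $f$ still needs only $\epsilon^{-1/2+o(1)}$, where the $o(1)$ term depends on $n$. Nonsmoothness is essential here, because a nonconcave $\mathcal C^2$ function is strongly convex on some interval and so obeys a lower bound of the same order as $x^2$.

Theorems 2 and 3 together determine how fast the exponent can grow with the number of variables.

**Corollary 1 (The possible costs per variable)** *For a Lipschitz-continuous $f:[0,1]\to\mathbb R$, let*

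$$\alpha_n(f)=\limsup_{\epsilon\to0}\frac{\log N(f^{\oplus n},\epsilon)}{\log(1/\epsilon)}.$$

*Then $\beta(f)=\lim_{n\to\infty}\alpha_n(f)/n$ exists, and the set of all pairs $(\alpha_1(f),\beta(f))$ is exactly the triangle*

$$\big\{(\alpha,\beta):\ \max\{0,2\alpha-1\}\le\beta\le\alpha\le1\big\}.\tag{15}$$

*Moreover, for $\alpha\in[0,1]$, there is an $f$ with $\alpha_1(f)=\alpha$ and $\sup_n\alpha_n(f)<\infty$ if and only if $\alpha\le1/2$.*

*Proof* Adding two approximations of precision $\epsilon/2$ shows that $\alpha_{n+n'}\le\alpha_n+\alpha_{n'}$. Splitting $[0,1]$ into $O(1/\epsilon)$ intervals on which $f$ has oscillation at most $2\epsilon$ shows that $\alpha_1\le1$. By Fekete's lemma on subadditive sequences, the limit exists and $0\le\beta(f)\le\alpha_1(f)\le1$.

If $\alpha_1(f)>1/2$, apply (5) along a sequence $\epsilon\to0$ on which $N(f,2\epsilon)=\epsilon^{-\alpha_1(f)+o(1)}$. This gives $\alpha_n(f)\ge n(2\alpha_1(f)-1)$. Hence every pair lies in (15), and $\alpha_n(f)$ is unbounded whenever $\alpha_1(f)>1/2$.

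Theorem 3 realizes every point of (15). For $\alpha\le1/2$, the choice $\beta=0$ gives $\alpha_n(f)=\alpha$ for all $n$. ∎

Since $\alpha_n\ge\alpha_1$, these results also give the least value of $\alpha_n(f)$ for each fixed $n$ when $\alpha_1(f)=\alpha$ is at most $1/2$ or equal to $1$. Two finer questions are not settled here. For fixed $n\ge2$ and $1/2<\alpha<1$, we have only shown that the least value lies between $\max\{\alpha,n(2\alpha-1)\}$ and $n(2\alpha-1)+1-\alpha$. In the exact setting, the two bounds of Theorem 1 differ by a factor of up to $n$.
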